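# SPECTRAL CLUSTERING WITH SUBLINEARLY MANY PROBES AND NO EIGENGAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling a few columns of a random-walk matrix is a popular way to accelerate spectral clustering, but its guarantees rely on a gap in the spectrum. We show that no gap is needed once the walk is suitably reweighted. Fix $\gamma,\delta>0$, and suppose that an unweighted graph with $m$ edges splits into clusters of relative volume at most $1/k$ after a small fraction $\varepsilon$ of its edges is cut. We give a randomized clustering oracle that makes $O(\varepsilon^{-2}m^{1/2+\gamma})$ probes per query. Its partition cuts an $O(\sqrt\varepsilon)$ fraction of the edges and, apart from a $\delta$ fraction of the volume, has clusters of relative volume at most $(1+\delta)/k$. Neither the probe bound nor the cut bound depends on $k$, and the exponent $1/2$ cannot be lowered. This oracle spends subexponential time on its sample. The running time falls to the probe bound in two settings: when clusters may be $m^\gamma$ times too large, and when a fixed number of clusters is sought with volumes prescribed up to $\delta$.

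## 1 INTRODUCTION

Spectral clustering (Ng et al., 2001) partitions a graph in two steps:

1. Embed the vertices using the bottom eigenvectors of the normalized Laplacian.
2. Cluster the embedded points geometrically.

One line of research explains when this works. If the graph has $k$ clusters whose conductance is much smaller than the eigenvalue $\lambda_{k+1}$, then the embedding nearly contains their indicator vectors (Peng et al., 2017; Macgregor & Sun, 2022). A second line makes the first step cheaper (Fowlkes et al., 2004; Macgregor, 2023). Anonymous (2027) joins the two: under the same gap condition, $O(k^2)$ sampled columns of a power of the walk matrix suffice for almost-balanced clusters. For clusters that are expanders, sampled walks even give algorithms that read a vanishing fraction of the graph (Gluch et al., 2021).

The gap is what makes a small sample informative, and it is fragile. Attaching many small, weakly connected sets changes few edges, yet the powered walk matrix is then far from every matrix of small rank. This leads to the following question:

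*Can a small sample of random walks find a good clustering in every graph that has one, whatever its spectrum and however many clusters there are?*

We prove that it can for unweighted graphs, when quality is measured by the fraction of edges cut and a small constant fraction of outliers is allowed. The algorithm finds the small sets that trap random walks and makes them clusters. It then reweights the walk so that trapped paths become negligible. What remains is a kernel with uniformly small entries, and a few of its columns approximately span the cluster indicators outside the small sets.

If a partition with the required volume bound cuts an $\varepsilon$ fraction of the edges, we obtain one cutting an $O(\sqrt\varepsilon)$ fraction, with $O(\varepsilon^{-2}m^{1/2+\gamma})$ probes per query and no loss in $k$ (Theorem 3.1). The embedding is computed in sublinear time, but clustering it this accurately takes subexponential time. Theorems 3.2 and 3.3 give two variants that run entirely in sublinear time.

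### 1.1 Related Work

Sublinear algorithms for graphs made of expanding clusters were developed by Chiplunkar et al. (2018), Gluch et al. (2021) and Kapralov et al. (2026). Peng (2020) allows adversarial changes to the edges when the outer conductance is $O(1/\log n)$. A recent preprint (arXiv:2612.37239) handles arbitrary noise at small constant outer conductance. These works assume internal expansion, whereas we assume nothing about the inside of a cluster.

Without such an assumption, local algorithms find one set of volume $s^{1+\gamma}$ and conductance $O(\sqrt{\varepsilon/\gamma})$ near a set of volume $s$ and conductance $\varepsilon$ (Kwok & Lau, 2012; Oveis Gharan & Trevisan, 2012). They read the whole set that they output. Partition oracles are known when the parts have constant size (Hassidim et al., 2009), and a sparse-cut oracle is known for dense graphs (Menand & Waingarten, 2026). Yoshida (2026) gives tolerant testers for bipartiteness and Unique Games on arbitrary graphs; these problems do not constrain cluster sizes.

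The closest structural result is due to Arora et al. (2015). They cut a graph into parts with few small eigenvalues and search the resulting subspaces exhaustively. Their decomposition is sequential and reads the whole graph. We follow their plan, and our contribution is a substitute for the decomposition and its eigenspaces that can be evaluated locally. For two clusters of prescribed size, a polynomial-time $O(\sqrt\varepsilon)$ guarantee is due to Raghavendra & Tan (2012). Other borrowed tools are credited where they are used.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V_G,E_G)$ be an undirected, unweighted graph with $m$ edges and no isolated vertices. The volume $\mathrm{vol}(S)$ is the sum of the degrees in $S$, and $\mu(S)\triangleq\mathrm{vol}(S)/\mathrm{vol}(V_G)$. For a partition $\mathcal A$, let $\mathcal A(u)$ be the part containing $u$, and let $\mathrm{cut}_G(\mathcal A)$ be the fraction of edges joining different parts. If every part has conductance at most $\varepsilon$, then $\mathrm{cut}_G(\mathcal A)\le\varepsilon$.

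Most of the work takes place in a $d$-regular multigraph $H$ on a set $W$ of $N$ vertices. Its lazy walk matrix $P$ is symmetric and positive semidefinite, and $X_0,X_1,\dots$ denotes the walk. We write $\mu(g)$ for the average of a function $g$ on $W$. For $f:W\to\mathbb R^p$, let $|f(u)|$ be the Euclidean norm, $\|f\|^2\triangleq\mu(|f|^2)$, and $\|f\|_\infty\triangleq\max_u|f(u)|$. The energy of $f$ is
$$\mathcal E(f)\triangleq\mu(\langle f,(I-P)f\rangle)=\tfrac14\,\mathbb E_{\{u,v\}\in E_H}|f(u)-f(v)|^2 .$$
The *indicator embedding* of a partition maps each vertex to the basis vector indexed by its part. Its energy is half the cut value.

### 2.2 Clustering Oracles

The graph is stored as adjacency arrays, with its $2m$ half-edges numbered consecutively by vertex. A *probe* returns the range of half-edges of a vertex, or the vertex and the twin of a half-edge. A *clustering oracle* returns the label of any queried vertex. All answers agree with one partition, determined by $G$ and the oracle's random variables. These variables are drawn when first needed and then stored. Arithmetic has unit cost, and our bounds apply both to the set-up and to each query.

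"With high probability" means with probability $1-N^{-b}$ for any desired constant $b$. The letter $c$ denotes a sufficiently small absolute constant.

### 2.3 Clocks and Samples

A *clock family* $(E_z)$ consists of independent exponential variables of mean one. We use clocks for estimating sums (Cohen, 1997) and for rounding (Buchbinder et al., 2013).

**Lemma 2.1.** *For a nonzero vector $\sigma\ge0$, the minimum of $E_z/\sigma(z)$ is exponential with rate $\|\sigma\|_1$. Independently of its value, it is attained at $z$ with probability $\sigma(z)/\|\sigma\|_1$. Two vectors $\sigma,\sigma'$ have different minimizers with probability at most $\|\sigma-\sigma'\|_1/\|\sigma\|_1$.*

The last claim holds because both vectors choose $z$ with probability at least $\min\{\sigma(z),\sigma'(z)\}/\sum_x\max\{\sigma(x),\sigma'(x)\}$.

**Lemma 2.2** (Vapnik & Chervonenkis, 1971)**.** *Suppose that a family of events has at most $\Pi$ traces on any $n$ points. With probability at least $1-8\Pi e^{-n\zeta^2/32}$, the frequency of each event in $n$ independent samples is within $\zeta$ of its probability.*

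We apply this to $p$ halfspaces in $\mathbb R^\ell$ with a fixed threshold, which divide $n$ points in at most $(n+1)^{\ell p}$ ways.

### 2.4 The Nyström Method

The Nyström method replaces a kernel by a matrix built from a few of its columns, whose indices are called *landmarks*. We need only the span of these columns. Accordingly, the embedding of a vertex is its row of the kernel restricted to the landmarks.

## 3 Algorithm

This section states our three guarantees and describes the algorithm. Constants hidden in $O(\cdot)$ in the theorems depend only on the parameters declared fixed. Each oracle is given the parameters of its theorem.

**Theorem 3.1** (Main Result)**.** *Fix $\gamma,\delta\in(0,1/2)$. There is $C=(\gamma\delta)^{-O(1)}$ such that the following holds for all real $k\ge1$ and $0<\varepsilon\le C^{-2}$. Assume that $G$ has a partition $\mathcal S$ with $\mathrm{cut}_G(\mathcal S)\le\varepsilon$ and $\mu(S)\le1/k$ for all $S\in\mathcal S$. Then there is a clustering oracle making $O(\varepsilon^{-2}m^{1/2+\gamma})$ probes whose partition $\mathcal A=\{A_0,A_1,\dots\}$ satisfies, with probability at least $0.9$,*
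$$\mathrm{cut}_G(\mathcal A)\le C\sqrt\varepsilon,\qquad \mu(A_0)\le\delta,\qquad \mu(A_i)\le\frac{1+\delta}{k}\quad(i\ge1).$$
*Its running time is $\varepsilon^{-2}\exp(O(m^\gamma))$.*

The next oracle needs neither $k$ nor any assumption on $G$.

**Theorem 3.2** (All cluster sizes at once)**.** *Fix $\gamma,\delta\in(0,1/2)$. There is $C=(\gamma\delta)^{-O(1)}$ such that, for $0<\varepsilon\le C^{-2}$, a clustering oracle with running time $O(\varepsilon^{-2}m^{1/2+\gamma})$ has the following guarantee with probability at least $0.9$. Its partition satisfies $\mathrm{cut}_G(\mathcal A)\le C\sqrt\varepsilon$, and for every partition $\mathcal S$ with $\mathrm{cut}_G(\mathcal S)\le\varepsilon$,*
$$\mu\big(\{u:\mathrm{vol}(\mathcal A(u))>m^\gamma\,\mathrm{vol}(\mathcal S(u))\}\big)\le\delta .$$

**Theorem 3.3** (Prescribed volumes)**.** *Fix an integer $k\ge2$ and $\gamma,\delta\in(0,1/2)$. There is $C=(k/\gamma\delta)^{O(1)}$ such that the following holds for $0<\varepsilon\le C^{-2}$. Assume that $G$ has a partition $\{S_i\}_{i=1}^k$ of cut value at most $\varepsilon$ with given volumes $\mu(S_i)=b_i$. Then a clustering oracle with running time $O(\varepsilon^{-2}m^{1/2+\gamma})$ gives, with probability at least $0.9$, a partition $\{A_i\}_{i=1}^k$ of cut value at most $C\sqrt\varepsilon$ with $\sum_i|\mu(A_i)-b_i|\le\delta$.*

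### 3.1 Description of the Algorithm

We use constants $\eta\le1/100$ and $\alpha\le\eta^9/100$, always rounded down to powers of two. We assume that $m$ is large in terms of all fixed parameters, since smaller graphs can be handled by brute force.

**Step 1: A regular auxiliary graph.** Give every half-edge one active and one idle *port*, both owned by its vertex. Let $W$ be the set of ports, so $N=4m$. Let $\iota$ exchange the active ports of twin half-edges and fix the idle ports. A *shuffle* permutes the ports of each vertex uniformly and independently.

Set $h\triangleq\lfloor\alpha/\varepsilon\rfloor$. A *route* is a permutation $\pi=\varsigma_h\iota\varsigma_{h-1}\cdots\iota\varsigma_0$ with independent shuffles $\varsigma_i$; similar routes appear in Yu et al. (2006). The graph $H$ has the edges $\{w,\pi(w)\}$ of $32/\alpha^2$ independent routes, so $d=64/\alpha^2$.

Steps 2 and 3 form a *run* with parameters $(\alpha,\eta,s)$, where $s\in[1,N]$ is a size bound. Define
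$$\tau\triangleq\frac1s,\quad K\triangleq\frac{\alpha}{\eta^3},\quad L\triangleq\Big\lceil\frac{6K\ln N}{\eta^3}\Big\rceil,\quad t\triangleq\frac LK,\quad\Lambda\triangleq e^{4L},\quad\theta\triangleq\eta^2,\quad r\triangleq\frac{4L}{\eta^3}. \tag{1}$$
Thus $t=\Theta(\ln N)$ and $\ln\Lambda\le r\le\ln N$, while $\Lambda$ is a small positive power of $N$ that does not depend on $s$.

**Step 2: Growing small pieces.** Let $\bar p\triangleq\frac1{t+1}\sum_{i=0}^tP^i$. Take estimates $\tilde p$ with $|\tilde p-\bar p|\le\frac14\max\{\bar p,\tau\}$ entrywise, and let $R\triangleq\{(u,z):\tilde p(u,z)\ge2\tau\}$. Each $u$ carries a vector indexed by $z\in W$, initially $\psi_0(u,z)\triangleq\mathbf 1_R(u,z)\sqrt{\tilde p(u,z)/2}$. For $0\le j<r$, set
$$\chi_j\triangleq e^\theta\,\mathbf 1_R\cdot(P\psi_j),\qquad \psi_{j+1}(u)\triangleq\frac{\chi_j(u)}{\sqrt{\max\{1,n_j(u)\}}}. \tag{2}$$
Here $P$ acts on the variable $u$, and $n_j(u)$ is an estimate satisfying
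$$|\chi_j(u)|^2\le n_j(u)\le\min\{|\chi_j(u)|^2+\eta,\ e^{2\theta}\}. \tag{3}$$
Such an estimate exists because $\|\psi_j\|_\infty\le1$ by induction. Define
$$\omega(u)\triangleq\frac1r\sum_{j<r}\min\{1,n_j(u)\},\qquad\sigma_u(z)\triangleq\frac1r\sum_{j=1}^r\psi_j(u,z)^2,\qquad\sigma_u(\bot)\triangleq1-\omega(u).$$
Using a fresh clock family on $W\cup\{\bot\}$, label $u$ by the minimizer of $E_z/\sigma_u(z)$. The vertices with label $z\in W$ form the *piece* $W_z$, and those with label $\bot$ form the *core* $W_\bot$.

**Step 3: Reweighting the walk.** Let $\kappa\triangleq K(1-\omega-2\eta)$, $\varphi_0\equiv1$, and $\varphi_{j+1}\triangleq\min\{1,e^\kappa P\varphi_j\}$. Choose $j$ uniformly from $\{0,\dots,1/\alpha-1\}$, and write $\varphi^-\triangleq\varphi_j$ and $\varphi\triangleq\varphi_{j+1}$. Define
$$a\triangleq\frac{\varphi}{P\varphi^-},\qquad M\triangleq\mathrm{diag}(a)P,\qquad T(u,x)\triangleq M^t(u,x)\,\mathbf 1[\tilde p(u,x)\le2\Lambda\tau].$$

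**Step 4: Nyström embedding.** For a set $U$ with $|U|\le\Lambda^4s$, draw $\ell\triangleq\lceil\Lambda^{18}\rceil$ independent landmarks $x_1,\dots,x_\ell$. Each is the endpoint of a $t$-step walk from a uniform vertex of $U$. For $u\in U$, let $F_U(u)\in\mathbb R^\ell$ consist of estimates of $T(u,x_1),\dots,T(u,x_\ell)$, each with error at most $\tau\Lambda^{-6}$.

**Step 5: Clustering the embedded points.** We describe this step for Theorem 3.1; its other two versions appear in Section 4.2 and Appendix B.6. Let $s_0\triangleq N/k$ and $\xi\triangleq\delta/10$. Define, in this order,
$$\eta_2\triangleq c\delta^3,\qquad\alpha_2\triangleq(c\gamma\eta_2^9)^2,\qquad\eta_1\triangleq c\alpha_2,\qquad\alpha_1\triangleq\eta_1^{10}. \tag{4}$$
Build $H$ with $\alpha=\alpha_1$, and make two independent runs on it.

The first run has parameters $(\alpha_1,\eta_1,\Lambda_1^4s_0)$. Its pieces are called *regions*, and its core vertices become outliers. If $\Lambda_1^4s_0\ge N$, skip this run and let $W$ be the only region.

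The second run has parameters $(\alpha_2,\eta_2,s_0)$. Each intersection of one of its pieces with a region is a cluster. It remains to divide $U'$, the intersection of a region $U$ with the second core. Since $\Lambda_1\le\Lambda_2$, Step 4 for the second run gives an embedding $F_U$.

A *classifier* consists of $p\triangleq\ell/\eta_2$ vectors $c_i\in\mathbb R^\ell$ and a set of discarded indices. The class of $u\in U'$ is the least $i$ with $\langle c_i,F_U(u)\rangle>1/2$. A vertex with no class, or with a discarded class, is an outlier. For uniform $u\in U$ and a random neighbor $v$ of $u$, the *loss* is
$$\Pr[u\in U'\text{ is an outlier}]+\Pr[u,v\in U'\text{ and their classes differ}].$$
Estimate losses and class sizes from $\Lambda_2^{O(1)}$ samples. Among the classifiers whose retained classes have estimated size at most $(1+2\xi)s_0$, choose one of least estimated loss. Its retained classes are clusters. All outliers together form one part, which completes a partition $\mathcal B$ of $W$.

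**Step 6: Returning to $G$.** From $u\in V_G$, run $\Theta((h+\xi^{-2})\ln m)$ lazy walks of length $h$ in $G$, and pick a uniform port of each endpoint. Let $\hat g_B(u)$ be the fraction of these ports in $B\in\mathcal B$. Draw one threshold $\vartheta$ uniformly from $[1-2\xi,1-\xi]$. Output the disjoint sets $A_B\triangleq\{u:\hat g_B(u)>\vartheta\}$ and the set $A_*$ of the remaining vertices.

### 3.2 Further Discussion

Anonymous (2027) applies the Nyström method to a power of the walk matrix, and uses the eigengap to make the tail of its spectrum negligible. Here the kernel is instead made entrywise small. The function $\omega$ detects traps, and the weight $a$ penalizes paths that stay in them. The cap in the definition of $\varphi$ prevents any other part of the graph from dominating the reweighted walk.

The exponent in the probe bound is essentially optimal. Chiplunkar et al. (2018, Theorem 5) show that $n^{1/2+\Omega(\varepsilon)}$ probes are needed to distinguish a bounded-degree expander from a graph with a bisection of conductance $\varepsilon$. For small constant $\varepsilon$, the oracle of Theorem 3.1 with $k=2$ and $\delta=1/10$ does this with $O(1)$ queries. One estimates its cut value and the probability that two random vertices share a label. Hence $\gamma$ cannot be zero.

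Polynomial time in Theorem 3.1, with $C$ independent of $k$, would refute the Small-Set Expansion Hypothesis. Under that hypothesis, for large constant $k$, it is hard to distinguish graphs that split into $k$ equal parts of small conductance from graphs in which all sets of comparable size expand (Raghavendra et al., 2012). Theorem 3.1 shows that this conjecturally hard problem is decided by about $\sqrt m$ entries of its input.

Making the vertices of $A_0$ singletons removes all outliers, at a total cut value of $C\sqrt\varepsilon+\delta$. We do not bound misclassification, since without a gap the good partitions may be far apart. The constants are large, and we make no claim about practical performance.

## 4 Approximation Guarantee of the Algorithm

This section proves the three theorems from a sequence of lemmas, whose proofs are in the appendices. The estimates in Steps 2 and 4 have their stated accuracy with high probability (Appendix A). We analyze an idealized execution in which any inaccurate estimate is replaced by the exact value; it coincides with the real one with high probability. Constants in error bounds such as $O(\eta)$ are absolute.

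### 4.1 Analyzing the Embedding

We first consider one run. Its pieces are small and cheap to separate.

**Lemma 4.1** (Properties of the pieces)**.** *Every piece has at most $s$ vertices. The partition into pieces and core has expected cut value $O(\eta)$. Over the choice of the labeling clocks, $\Pr[u\in W_\bot]\le2(1-\omega(u))$.*

The next lemma is the main step. A walk that fails to spread out spends almost all its time where $\omega$ is close to one. The exceptional probability must be polynomially small, because the signal we seek is itself polynomially small after $t$ steps.

**Lemma 4.2** (Trapped walks)**.** *Fix the estimates of Step 2. For the walk started at a uniform vertex,*
$$\Pr\Big[\bar p(X_0,X_t)\ge\Lambda\tau\ \text{ and }\ \sum_{i<t}(1-\omega(X_i))>\eta t\Big]\le\frac{7(t+1)^2}{\Lambda}.$$

Reweighting does little harm to functions of low energy. Write $\langle f,g\rangle_a\triangleq\mu(\langle f,g\rangle/a)$ and $\Delta\triangleq\mu(\varphi^--\varphi)$.

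**Lemma 4.3** (Properties of the reweighting)**.** *We have $0<a\le e^\kappa$, $\mathbb E\Delta\le\alpha$, and $\mathbb E\,\mu(W_\bot\cap\{\varphi<1\})\le4\eta$. The matrix $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_a$, with spectrum in $[0,1]$. If $\|f\|_\infty\le1$, then*
$$\langle\varphi f,(I-M)\varphi f\rangle_a\le\mathcal E(f)+\Delta .$$

Combining these lemmas gives our replacement for the eigengap.

**Lemma 4.4** (Flat kernel)**.** *Entrywise, $0\le T\le\Lambda^{1/4}P^t$ and $T\le\Lambda^2\tau$. Moreover, there is a random variable $Z$ with $\mathbb EZ=O(\eta)$ such that every $f:W\to\mathbb R^p$ with $\|f\|_\infty\le1$ and $\mathcal E(f)\le\alpha$ admits $y:W\to\mathbb R^p$ with*
$$\|y\|_\infty\le\Lambda^{1/4},\qquad\|\mathbf 1_{W_\bot}(f-Ty)\|^2\le Z .$$

The dimension $p$ is arbitrary here, which is why the number of clusters does not enter Theorem 3.1. A flat kernel can be sampled. Let $T_U$ consist of the rows of $T$ in $U$, and let $\Pi_U$ be the orthogonal projection onto the column space of $F_U$.

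**Lemma 4.5** (Nyström approximation)**.** *If $|U|\le\Lambda^4s$, then $\mathbb E\|(I-\Pi_U)T_U\|_{\mathrm{op}}^2\le3\Lambda^{-3/2}$, where the expectation is over the landmarks.*

### 4.2 Bounding the Cut Value and the Cluster Volumes

A partition of $V_G$ *lifts* to $W$ by giving every port the part of its owner. Lifting preserves $\mu$.

**Lemma 4.6** (Transfer between $G$ and $H$)**.** *With high probability over $H$, every partition of $G$ of cut value at most $\varepsilon$ lifts to one of cut value at most $\alpha$, and the following holds for every partition $\mathcal B$ of $W$ and $\xi\le1/10$. With probability at least $0.98$, Step 6 gives a partition such that:*

1. *its cut value is $O(\xi^{-1}\sqrt{\varepsilon/\alpha})$;*
2. *$\mu(A_B)\le\mu(B)/(1-3\xi)$ for all $B\in\mathcal B$;*
3. *all but a $2(\mathrm{cut}_H(\mathcal B)+\alpha)/\xi$ fraction of the ports $w$ have their owner in $A_{\mathcal B(w)}$.*

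A flat kernel cannot represent very small clusters, so these must lie outside the core.

**Lemma 4.7.** *For every partition of $W$ of cut value at most $\alpha$, the core vertices lying in parts of size at most $s/\Lambda^4$ have measure at most $2Z+2/\Lambda$.*

**Lemma 4.8.** *Assume that $H$ has a partition of cut value at most $\alpha_1$ with parts of size at most $s_0$. With probability at least $0.95$, every cluster of Step 5 has size at most $(1+3\xi)s_0$, and both $\mathrm{cut}_H(\mathcal B)$ and the measure of the outliers are $O(\eta_2/\xi)$.*

*Proof of the guarantee in Theorem 3.1.* By Lemma 4.6, the lift of $\mathcal S$ satisfies the assumption of Lemma 4.8. Let $A_0$ be the union of $A_*$ and the set $A_B$ belonging to the outlier part. Items 2 and 3 of Lemma 4.6 give $\mu(A_0)=O(\eta_2/\xi^2)\le\delta$. Every other part has measure at most $\frac{1+3\xi}{1-3\xi}\cdot\frac1k\le\frac{1+\delta}k$. Item 1 gives the cut bound with $C=\Theta(\xi^{-1}\alpha_1^{-1/2})$. ∎

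*Proof of the guarantee in Theorem 3.2.* Take $J\triangleq\lceil4/\gamma\rceil$, $\eta\triangleq c\gamma\delta$, $\alpha\triangleq(c\gamma\eta^9)^2$ and $\xi\triangleq1/10$. Let $s_i\triangleq N^{i/J}$. In place of Steps 4 and 5, make one run for each $s_i$ with $1\le i<J$, and let $\mathcal B$ be the common refinement. With probability $0.98$, both $\mathrm{cut}_H(\mathcal B)$ and the sum of the variables $Z$ of the runs are $O(J\eta)=O(c\delta)$.

Lift any admissible $\mathcal S$. For a port $w$, let $i<J$ be least with $|\mathcal S(w)|\le s_i/\Lambda^4$, and let $i=J$ if there is none. Then $s_i\le N^{1/J}\Lambda^4|\mathcal S(w)|$. Also $|\mathcal B(w)|\le s_i$, unless $i<J$ and $w$ is in the core of run $i$. By Lemma 4.7, these exceptions have measure $O(c\delta)$. Since $2N^{1/J}\Lambda^4\le m^\gamma$, Lemma 4.6 completes the proof. ∎

For fixed $k$, semidefinite programming replaces the exhaustive search.

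**Lemma 4.9.** *Fix $k$, and assume that $H$ has a partition $\{S_i\}_{i=1}^k$ of cut value at most $\alpha$ with $\mu(S_i)=b_i$. Make one run with $s=\eta^{1/16}N$. Using $\Lambda^{O(1)}$ time and $\Lambda^{O(1)}$ evaluations of labels and of $F_W$, one obtains an oracle for a partition $\{B_i\}_{i=1}^k$. With probability at least $0.95$, its cut value is $O(\eta^{1/8})$ and $\sum_i|\mu(B_i)-b_i|=O(\sqrt k\,\eta^{1/32})$.*

*Proof of the guarantee in Theorem 3.3.* Take $\eta\triangleq(c\delta/k)^{32}$, $\alpha\triangleq(c\gamma\eta^9)^2$ and $\xi\triangleq1/10$. Apply Lemmas 4.9 and 4.6, and merge $A_*$ into $A_{B_1}$. By item 3 of Lemma 4.6, the volumes change by $O(\eta^{1/8})$ in total. ∎

### 4.3 Running Time Analysis

For a run, let $Q\triangleq(d+1)^r=N^{O(\alpha\ln d/\eta^9)}$. Note that $\Lambda\le Q$.

**Lemma 4.10.** *With high probability, each of the following takes $\sqrt N\,Q^{O(1)}$ operations on $H$:*

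1. *computing the label of a vertex;*
2. *estimating an entry of $T$ to within $\tau\Lambda^{-6}$;*
3. *given $z$ and a fresh clock family, listing all $u\in W_z$ with $E_u\le\Lambda^5\tau$.*

Item 3 supplies the samples in Steps 4 and 5 (Appendix A.3). In every run above, $\alpha\ln d/\eta^9=O(c\gamma)$. Hence a query to $\mathcal B$ takes at most $m^{1/2+\gamma/2}$ operations on $H$, apart from the search for a classifier.

Finding a neighbor in $H$ costs $O(h)$ probes and time, and Step 6 makes $O(h\ln m)$ queries to $\mathcal B$. Since $h\le1/\varepsilon$, the total is $O(\varepsilon^{-2}m^{1/2+\gamma})$. We stop any query that exceeds this bound. The search in Step 5 enumerates the ways in which $p$ halfspaces divide the sample. It makes no further probes and takes time $\exp(\Lambda_2^{O(1)})\le\exp(m^\gamma)$. This completes the proofs of the three theorems.

## A Omitted Details from Section 3

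This appendix implements the algorithm and proves Lemma 4.10. The notation $\tilde O$ hides constants depending on the fixed parameters and powers of $\ln N$. Both appendices use the following consequences of the accuracy of $\tilde p$:
$$\bar p(u,z)\ge3\tau\ \Rightarrow\ (u,z)\in R;\qquad\quad\max\{\tau,\bar p/3\}\le\psi_0^2\le\bar p\ \text{ on }R. \tag{5}$$

### A.1 Sums over Paths

We extend the bidirectional estimator of Banerjee & Lofgren (2015) to weighted paths. The weights are expensive to compute, so it matters that few of them are evaluated.

**Lemma A.1.** *Let $j\le t$ and $\zeta\in(0,1)$, and let $w$ map paths of length $j$ to $[0,1]$. With high probability, $\mathbb E_u[w(X_0,\dots,X_j)\mathbf 1_{X_j=z}]$ can be estimated to within $\zeta\max\{P^j(u,z),\tau\}$ using $\tilde O(\sqrt N/\zeta^2)$ operations and $\tilde O(1/\zeta^2)$ evaluations of $w$.*

*Proof.* Fix $\rho\in(0,1]$ and *push* from $z$ as follows:
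$$g_0=\mathbf 1_z,\qquad g_i^+=g_i\mathbf 1[g_i>\rho],\qquad g_i^-=g_i-g_i^+,\qquad g_{i+1}=Pg_i^+ .$$
Each $g_i^+$ has at most $1/\rho$ nonzero entries, so this takes $\tilde O(1/\rho)$ operations. Unrolling the recursion gives
$$P^j(u,z)=g_j^+(u)+\mathbb E_u\sum_{i\le j}g_i^-(X_{j-i}). \tag{6}$$

This identity decomposes the paths from $u$ to $z$. A path is counted by the least $i$ for which its vertex $i$ steps before the end is outside the support of $g_i^+$, and by the first term if there is no such $i$. Given that vertex $v$, the remaining steps can be sampled from their conditional law: move to $v'$ with probability $P(v,v')g^+_{i-1}(v')/g_i(v)$, and continue. Multiplying each term of (6) by the mean of $w$ over these completions therefore gives the quantity to be estimated.

The resulting random sum lies in $[0,(t+1)\rho]$ and has mean at most $P^j(u,z)$. By Bernstein's inequality, averaging over $\tilde O(1+\rho/(\zeta^2\tau))$ walks gives error at most $\frac\zeta2\max\{P^j(u,z),\tau\}$.

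The same holds for $w\equiv1$, so the empirical version $\hat p$ of (6) is at most $2\max\{P^j(u,z),\tau\}$. The weighted empirical version equals $\hat p$ times the mean of $w$ under a distribution on paths that we can sample. Estimate this mean to within $\zeta/4$ from $\tilde O(1/\zeta^2)$ paths. Finally, take $\rho=N^{-1/2}$ and recall that $\tau\ge1/N$. ∎

Taking $w\equiv1$ and $\zeta=1/8$, and averaging over $j$, gives $\tilde p$. Each ordered pair uses its own stored random variables.

### A.2 Finding Vertices with Small Clocks

**Lemma A.2.** *Let $(E_z)$ be a clock family and $A\ge1$. With high probability, for every $u$ we can use $\tilde O(A\sqrt N)$ operations to list $\tilde O(A)$ vertices, including every $z$ with $\bar p(u,z)\ge\max\{E_z/A,1/N\}$.*

*Proof.* Put $\tau_z\triangleq\max\{E_z,1/N\}/A$ and $\rho_z\triangleq\min\{1,A\sqrt N\tau_z\}$. Generate in advance the $O(\sqrt N)$ vertices with $E_z<N^{-1/2}$, together with their clocks. All other clocks are drawn when needed, conditioned on being larger.

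Push from each of these vertices with threshold $\rho_z$. The terms $\mathbf 1[\rho_z<1]/\rho_z$ are independent, are at most $\sqrt N$, and have total mean $O(\sqrt N\ln N)$. So the pushes cost $\tilde O(\sqrt N)$ with high probability. Every other $z$ has $\rho_z=1$ and $g_0^-=\mathbf 1_z$, and needs no work.

Store the nonzero values $g_i(v)$ under the key $(i,v)$. Such a value lies between $\rho_z/2d$ and $P^i(v,z)$, which forces $E_z\le2dP^i(v,z)/\sqrt N$. Hence, with high probability, every key holds $O(\ln N)$ values.

Now run $\tilde O(A\sqrt N)$ walks from $u$, and evaluate the empirical version of (6), averaged over $j$, for all $z$ at once. Since $\rho_z/\tau_z\le A\sqrt N$, each $\bar p(u,z)$ is estimated to within $\frac14\max\{\bar p(u,z),\tau_z\}$. List the vertices whose estimate is at least $\tau_z/2$. The list contains all required vertices. Each listed vertex has $E_z\le4A\bar p(u,z)$, and with high probability only $O(A+\ln N)$ vertices have this property. ∎

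### A.3 Proof of Lemma 4.10

*Labels.* Over a fresh clock family, the event that some $z$ has $E_z\le\chi_j(u,z)^2$ has probability $1-\exp(-|\chi_j(u)|^2)$. Since $|\chi_j(u)|^2\le2$, its frequency over $O(\eta^{-2}\ln N)$ families yields $n_j(u)$ satisfying (3). Each round $j$ has its own families, shared by all vertices.

Let $\mathcal N$ be the ball of radius $r$ around $u$, so $|\mathcal N|\le Q$. Apply Lemma A.2 to every vertex of $\mathcal N$ and every family of Step 2, including the labeling family, with $A=\Theta(e^{2\theta r}\ln N)$. Let $Y$ be the union of the lists. For $v$ within distance $r-j-1$ of $u$, (2) gives
$$\psi_{j+1}(v,z)^2\le\chi_j(v,z)^2\le e^{2\theta r}\max_{v'\in\mathcal N}\psi_0(v',z)^2 .$$
By (5), every $z$ that triggers an event used for $n_j(v)$ therefore belongs to $Y$. So does the label of $u$, unless it is $\bot$, because $\min_zE_z/\sigma_u(z)=O(\ln N)$ with high probability.

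It thus suffices to compute $\tilde p$ on $\mathcal N\times Y$ and to run (2) on the coordinates in $Y$, shrinking the ball by one in each round. This gives $\omega(u)$ and the label of $u$ in $\sqrt NQ^{O(1)}$ operations.

*Entries of $T$.* The value $a(v)$ depends only on $\omega$ within the constant distance $1/\alpha$ of $v$. If $\tilde p(u,x)>2\Lambda\tau$, the entry is zero. Otherwise $P^t(u,x)\le3(t+1)\Lambda\tau\le\Lambda^2\tau$. Apply Lemma A.1 with $w=e^{-L}\prod_{i<t}a(X_i)\in[0,1]$ and $\zeta=\Lambda^{-9}$, and multiply by $e^L$. Only $\Lambda^{O(1)}$ values of $\omega$ are needed.

*Listing a piece.* Every $u\in W_z$ has $(u,z)\in R$, so $\bar p(z,u)\ge\tau$. Apply Lemma A.2 at $z$ with $A=\Lambda^5$, and compute the labels of the listed vertices. ∎

**Sampling from a region.** The vertex of $U$ with the smallest clock is uniform in $U$, and its clock is exponential with rate $|U|$. Item 3 of Lemma 4.10 finds this vertex whenever its clock is at most $\Lambda_1/s_0$. Repeating with fresh families gives independent samples. Averaging $\Lambda_2^{11}$ minima estimates $|U|$ within a factor $1\pm\Lambda_2^{-5}$ with high probability.

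If an attempt finds no vertex, we keep $U$ whole as one cluster. When $|U|>s_0$, an attempt fails with probability at most $e^{-\Lambda_1}$. When $|U|\le s_0$, keeping $U$ whole respects the size bound and adds neither cut edges nor outliers. The analysis may therefore assume that all samples are obtained. The region $W$ is sampled directly.

## B Omitted Details from Section 4

### B.1 Pieces and Trapped Walks

*Proof of Lemma 4.1.* On $W_z$ we have $\bar p(\cdot,z)\ge\tau$, and $\bar p(\cdot,z)$ sums to one. Hence $|W_z|\le s$.

By (2) and (3), $|\psi_{j+1}(u)|^2$ lies between $\min\{1,n_j(u)\}-\eta$ and $\min\{1,n_j(u)\}$. Therefore
$$\omega(u)-\eta\le\sum_{z\in W}\sigma_u(z)\le\omega(u). \tag{7}$$
In particular $\|\sigma_u\|_1\ge1-\eta$, and Lemma 2.1 gives the bound on $\Pr[u\in W_\bot]$.

Since $P^2\preceq P$ and $0\le\psi_{j+1}\le e^\theta P\psi_j$, we have
$$\mathcal E(\psi_j)\le\|\psi_j\|^2-\|P\psi_j\|^2\le\|\psi_j\|^2-\|\psi_{j+1}\|^2+2\theta .$$
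Summing, and using $\mathcal E(\psi_r)\le1$, gives $\frac1r\sum_{j=1}^r\mathcal E(\psi_j)\le2\theta+2/r=O(\eta^2)$. By Cauchy–Schwarz and (7),
$$\|\sigma_u-\sigma_v\|_1\le\eta+\frac4r\sum_{j=1}^r|\psi_j(u)-\psi_j(v)| .$$
The average of this over the edges is $O(\eta)$, and Lemma 2.1 gives the cut bound. ∎

*Proof of Lemma 4.2.* Write $z\triangleq X_0$. We exclude three events.

(i) *We have $\bar p(z,X_t)\ge\Lambda\tau$, but $\bar p(z,X_i)<3\tau$ for some $i\le t$.* Fix $z$ and $i$. At most $1/(\Lambda\tau)$ endpoints $x$ qualify, and each qualifying value $v$ of $X_i$ has $P^i(z,v)\le3(t+1)\tau$. Since $\sum_vP^{t-i}(v,x)=1$, the probability is at most $3(t+1)/\Lambda$ for each $i$.

(ii) *For some $i<t$, we have $(X_i,z)\in R$ and $\psi_r(X_i,z)^2>\Lambda\psi_0(X_i,z)^2$.* By (5),
$$\frac1N\sum_{(u,z)\in R}P^i(z,u)\frac{\psi_r(u,z)^2}{\psi_0(u,z)^2}\le3(t+1)\|\psi_r\|^2\le3(t+1).$$
By Markov's inequality, the probability is at most $3(t+1)/\Lambda$ for each $i$.

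(iii) *For some $j<r$, the product*
$$Y_j\triangleq\prod_{i<t}\frac{\psi_j(X_{i+1},z)}{(P\psi_j)(X_i,z)}$$
*exceeds $\Lambda$,* where $0/0=0$. This is the exponential martingale of Donsker & Varadhan (1975). Each factor has conditional mean at most one, so the probability is at most $r/\Lambda$.

The three probabilities sum to at most $7(t+1)^2/\Lambda$. Suppose that none of the events occurs and that $\bar p(z,X_t)\ge\Lambda\tau$. By (5), $(X_i,z)\in R$ for all $i\le t$.

Put $l(i,j)\triangleq\ln\psi_j(X_i,z)$. Laziness gives $\psi_{j+1}\ge\psi_j/2$, and $\psi_0\ge N^{-1/2}$ on $R$. Hence $-2\ln N\le l(i,j)\le0$. By (2) and $n_j\le e^{2\theta}$,
$$\ln(P\psi_j)(X_i,z)\le l(i,j+1)-\theta\big(1-\min\{1,n_j(X_i)\}\big).$$
It follows that
$$\ln Y_j\ge l(t,j)-l(0,j)+\sum_{i<t}\Big[l(i,j)-l(i,j+1)+\theta\big(1-\min\{1,n_j(X_i)\}\big)\Big].$$
Average over $j<r$. The differences in $j$ telescope, and $l(i,r)-l(i,0)\le\frac12\ln\Lambda$. Therefore
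$$\theta\sum_{i<t}(1-\omega(X_i))\le\ln\Lambda+2\ln N+\frac{t\ln\Lambda}{2r}\le3\ln N+\frac{\eta^3t}2\le\eta^3t ,$$
by (1). Dividing by $\theta=\eta^2$ proves the lemma. ∎

### B.2 Reweighting and the Flat Kernel

*Proof of Lemma 4.3.* By induction, $0<\varphi_{j+1}\le\varphi_j\le1$. The decrements of $\mu(\varphi_j)$ sum to at most one, so $\mathbb E\Delta\le\alpha$. The bounds on $a$ follow from its definition.

The next step follows Garsia's (1965) proof of the maximal ergodic theorem. Where $\varphi<1$, Jensen's inequality gives
$$\ln\varphi=\kappa+\ln P\varphi^-\ge\kappa+P\ln\varphi .$$
Where $\varphi=1$, we have $\ln\varphi-P\ln\varphi\ge0$. Hence $\mu(\kappa\mathbf 1_{\varphi<1})\le\mu(\ln\varphi-P\ln\varphi)=0$, that is, $\mu((1-\omega)\mathbf 1_{\varphi<1})\le2\eta$. The labeling clocks are independent of $\omega$ and $\varphi$, so Lemma 4.1 gives $\mathbb E\,\mu(W_\bot\cap\{\varphi<1\})\le4\eta$.

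Since $\langle f,Mg\rangle_a=\mu(\langle f,Pg\rangle)$, the matrix $M$ is self-adjoint and positive semidefinite. It is entrywise nonnegative, and $M\varphi^-=\varphi\le\varphi^-$ with $\varphi^->0$. So its spectral radius is at most one. Finally, for uniform $X_0$,
$$\langle\varphi f,(I-M)\varphi f\rangle_a=\mu\big(\varphi|f|^2P(\varphi^--\varphi)\big)+\tfrac12\mathbb E\big[\varphi(X_0)\varphi(X_1)|f(X_0)-f(X_1)|^2\big].$$
The two terms are at most $\Delta$ and $\mathcal E(f)$, respectively. ∎

*Proof of Lemma 4.4.* Let $w\triangleq\prod_{i<t}a(X_i)$, so that $M^t(u,x)=\mathbb E_u[w\mathbf 1_{X_t=x}]$. We always have $w\le e^L=\Lambda^{1/4}$. If $T(u,x)\neq0$, then $\bar p(u,x)\le3\Lambda\tau$ and hence $P^t(u,x)\le3(t+1)\Lambda\tau$. This proves the entrywise bounds.

Let $D\triangleq\lfloor\eta^2L\rfloor$ and
$$q(x)\triangleq\sum_{i=0}^D\binom{L+i-1}{i}(1-x)^i .$$
For $x\in[0,1]$, the number $1-x^Lq(x)$ is the probability of more than $D$ failures in $L+D$ trials, each failing with probability $1-x$. By Markov's inequality,
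$$0\le1-x^Lq(x)\le\min\{1,\ 2(1-x)/\eta^2\}.$$
Define $y\triangleq q(M^{1/K})(\varphi f)$. We have $1-x^{1/K}\le(1-x)/K$ on $[0,1]$, and $a\le2$. The spectral theorem and Lemma 4.3 therefore give
$$\|\varphi f-M^ty\|^2\le\frac{4}{\eta^2K}(\alpha+\Delta)=4\eta(1+\Delta/\alpha). \tag{8}$$

The rows of $I-M^{1/K}$ have absolute sum at most $1+e\le4$. Using $\eta\le1/100$, we obtain
$$\|y\|_\infty\le4^D\binom{L+D}{D}\le(8e/\eta^2)^{\eta^2L}\le e^{\eta L/2}\le\Lambda^{1/4}.$$

Every entry removed from $M^t$ has $\bar p\ge\Lambda\tau$. If $\sum_{i<t}(1-\omega(X_i))\le\eta t$, then $a\le e^\kappa$ gives $w\le e^{-\eta L}$. By Jensen's inequality and Lemma 4.2,
$$\|(M^t-T)y\|^2\le e^{\eta L}\,\mathbb E\big[w^2\mathbf 1_{\bar p(X_0,X_t)\ge\Lambda\tau}\big]\le e^{\eta L}\Big(e^{-2\eta L}+e^{2L}\frac{7(t+1)^2}{\Lambda}\Big)\le\eta \tag{9}$$
for large $N$. Now write $f-Ty=(f-\varphi f)+(\varphi f-M^ty)+(M^t-T)y$. By (8) and (9), the lemma holds with
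$$Z\triangleq3\big[\mu(W_\bot\cap\{\varphi<1\})+4\eta(1+\Delta/\alpha)+\eta\big],$$
and $\mathbb EZ=O(\eta)$ by Lemma 4.3. ∎

### B.3 Proof of Lemma 4.5

We use the column-sampling argument of Drineas et al. (2006). The landmarks have law $\nu\triangleq\frac1{|U|}\sum_{u\in U}P^t(u,\cdot)$. Call $x$ *light* if $|U|\nu(x)<\Lambda^{-2}$, and *heavy* otherwise. There are at most $\Lambda^2|U|$ heavy vertices.

The light columns of $T_U$ form a matrix with row sums at most $\Lambda^{1/4}$ and column sums at most $\Lambda^{-7/4}$. Its squared operator norm is thus at most $\Lambda^{-3/2}$.

Let $T'$ consist of the heavy columns $T_x$. They satisfy
$$|T_x|^2\le\Lambda^2\tau\cdot\Lambda^{1/4}|U|\nu(x)\le\Lambda^7\nu(x).$$
Let $Y$ have a column $T_{x_j}/\sqrt{\ell\nu(x_j)}$ for each heavy landmark, and define $\hat Y$ in the same way from the estimated entries. Then $YY^\top$ is an average of $\ell$ independent unbiased estimates of $T'T'^\top$. Hence
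$$\mathbb E\|YY^\top-T'T'^\top\|_F^2\le\frac1\ell\sum_{x\text{ heavy}}\frac{|T_x|^4}{\nu(x)}\le\Lambda^{-4},\qquad\mathbb E\|Y-\hat Y\|_F^2\le\Lambda^2|U|^2\tau^2\Lambda^{-12}\le\Lambda^{-2}.$$
A unit vector $v$ orthogonal to the columns of $F_U$ has $v^\top\hat Y=0$, so
$$|v^\top T_U|^2\le\Lambda^{-3/2}+\|YY^\top-T'T'^\top\|_F+\|Y-\hat Y\|_F^2 .$$
Take the supremum over $v$ and then the expectation. ∎

### B.4 Proof of Lemma 4.6

A route sends a port of $u$ to a uniform port at the end of an $h$-step lazy walk from $u$. Let $\mathrm{cut}^h(\mathcal B)$ be the probability that a random route moves a uniform port to a different part. A lifted partition has $\mathrm{cut}^h\le h\varepsilon/2\le\alpha/2$. We first show that, with high probability,
$$|\mathrm{cut}_H(\mathcal B)-\mathrm{cut}^h(\mathcal B)|\le\alpha/2\quad\text{for all }\mathcal B. \tag{10}$$

For $B\subseteq W$ and $g\ge0$, we have $\mathbb E\prod_{w\in B}g(\pi w)\le\prod_{w\in B}\mathbb E\,g(\pi w)$, an inequality familiar from the stirring process (Liggett, 1985). For one shuffle it is Maclaurin's inequality at each vertex. For a route, apply it to the shuffles from last to first.

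Let $Y_B$ count the pairs $(w,\pi)$ with $w\in B$ and $\pi w\notin B$, over the $d/2$ routes. Taking $g=\exp(\lambda\mathbf 1_{W\setminus B})$ for real $\lambda$ shows that $Y_B$ obeys Hoeffding's bound for independent indicators. Thus $Y_B$ differs from its mean by more than $\alpha dN/16$ with probability at most $2e^{-N}$. Take a union bound over the $2^N$ sets $B$. For a uniformly random union $B$ of parts of $\mathcal B$, the mean of $Y_B$ is $\mathrm{cut}_H(\mathcal B)\,dN/8$. This proves (10).

Next let $g_B(u)$ be the fraction of the ports of $u$ that lie in $B$, and let $\bar g\triangleq P_G^hg$, where $P_G$ is the lazy walk matrix of $G$. With high probability, $|\hat g_B(u)-\bar g_B(u)|\le\min\{\xi/2,h^{-1/2}\}$ for all $u$ and $B$.

On $A_B$ we have $\bar g_B\ge1-3\xi$, while the degree-weighted mean of $\bar g_B$ is $\mu(B)$. This proves item 2.

For a uniform port $w$ with owner $u$, the mean of $1-\bar g_{\mathcal B(w)}(u)$ is $\mathrm{cut}^h(\mathcal B)$. Whenever this quantity is below $\xi/2$, we have $u\in A_{\mathcal B(w)}$. Markov's inequality and (10) prove item 3.

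Since $x^{2h}(1-x)\le1/(2h)$ on $[0,1]$, the mean of $|\bar g(u)-\bar g(v)|^2$ over the edges of $G$ is at most $2/h$. An edge $\{u,v\}$ is cut only if $\vartheta$ separates $\hat g_B(u)$ from $\hat g_B(v)$, where $B$ is the most frequent part at $u$ or at $v$. This has probability at most $2\max_B|\hat g_B(u)-\hat g_B(v)|/\xi$. The expected cut value is therefore $O(1/(\xi\sqrt h))$, and Markov's inequality gives item 1. ∎

### B.5 Proofs of Lemmas 4.7 and 4.8

*Proof of Lemma 4.7.* Apply Lemma 4.4 to the indicator embedding, and let $y_S$ be the coordinate of $y$ belonging to the part $S$. Each row of $T$ has squared norm at most $\Lambda^{9/4}\tau$. Summing over the parts with $|S|\le s/\Lambda^4$ gives
$$\sum_S\sum_{u\in S}(Ty_S)(u)^2\le\Lambda^{9/4-4}\sum_S\sum_xy_S(x)^2\le N/\Lambda .$$
Now sum the inequality $1\le2(1-(Ty_S)(u))^2+2(Ty_S)(u)^2$ over the core vertices $u$ of these parts. ∎

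*Proof of Lemma 4.8.* Let $\mathcal S$ be the assumed partition. By Lemmas 4.1 and 4.7, with probability $0.99$ the first run has cut value and core measure $O(\eta_1)$. Condition on this. The common refinement of $\mathcal S$ and the first run then has cut value at most $\alpha_2$. Apply Lemma 4.4 for the second run to its indicator embedding $f$. From now on, $\Lambda=\Lambda_2$.

For a region $U$, let $f_U$ and $y_U$ collect the coordinates of the parts inside $U$. Define
$$e_U\triangleq\min_Y\sum_{u\in U'}|f_U(u)-F_U(u)Y|^2,$$
where $Y$ ranges over matrices. We have $\sum_U\|y_U\|_F^2\le\Lambda^{1/2}N$. Taking $F_UY=\Pi_UT_Uy_U$, Lemmas 4.4 and 4.5 give
$$\mathbb E\sum_Ue_U\le2N\,\mathbb EZ+6N/\Lambda=O(\eta_2N).$$

We next exhibit a good classifier. Call a set $S\cap U'$, with $S\in\mathcal S$, *tiny* if it has at most $\eta_2|U|/\ell$ vertices. The indicators of the tiny sets are orthogonal, so their projections onto an $\ell$-dimensional space have total squared norm at most $\eta_2|U|$. Hence the tiny sets contain at most $e_U+\eta_2|U|$ vertices.

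At most $p$ sets are not tiny. Use their columns in the optimal $Y$ as the vectors $c_i$, and let any remaining vectors be zero. A vertex of such a set receives the class of that set whenever $|f_U(u)-F_U(u)Y|<1/2$. Call every other vertex of $U'$ *misplaced*. There are at most $5e_U+\eta_2|U|$ of these.

Discard the classes larger than $(1+\xi)s_0$. At least a $\xi/2$ fraction of each such class is misplaced. Also, an edge inside $U'$ whose endpoints have different classes is cut by $\mathcal S$ or has a misplaced endpoint. The losses of these classifiers, summed with weights $\mu(U)$, therefore have expectation $O(\eta_2/\xi)$.

By Lemma 2.2, with high probability $\Lambda^{O(1)}$ samples estimate all losses and relative class sizes to within $\Lambda^{-5}$, in all regions. Since $|U|\le\Lambda^4s_0$, the estimate of $|U|$ in Appendix A.3 gives all class sizes to within $3s_0/\Lambda\le\xi s_0$. So the classifier above is feasible. The chosen classifier has loss at most $2\Lambda^{-5}$ larger, and its retained classes have size at most $(1+3\xi)s_0$.

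Finally, the pieces of the second run have size at most $s_0$ and expected cut value $O(\eta_2)$. Markov's inequality completes the proof. ∎

### B.6 Proof of Lemma 4.9

Put $\beta\triangleq\eta^{1/16}$ and $F\triangleq F_W$, and let $f$ be the indicator embedding of $\{S_i\}$. By Lemmas 4.4 and 4.5, some linear image $v^*$ of $F$ has $\mathbb E\|\mathbf 1_{W_\bot}(f-v^*)\|^2=O(\eta)$.

Sample $\Lambda^{O(1)}$ edges of $H$, and let $\hat\mu$ be the empirical distribution of their endpoints. With probability $0.99$, the squared error of $v^*$ on the core and the cut value of $\{S_i\}$ are $O(\eta)$ on the sample, and $\hat\mu(S_i)=b_i+o(1)$ for all $i$. Condition on this.

Let $\zeta$ be a sufficiently large constant times $\sqrt\eta$. Call a linear image $v$ of $F$ *feasible* if both of the following sample averages are at most $\zeta$:

- the average of $\mathbf 1[u\in W_\bot]\,\big||v(u)|^2-1\big|$ over the endpoints $u$;
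- the average of $\mathbf 1[u,w\in W_\bot]\,|v(u)-v(w)|^2$ over the edges $\{u,w\}$.

By Cauchy–Schwarz, $v^*$ is feasible.

Start with the single cell $W_\bot$, and repeat the following $J\triangleq\lceil\zeta^{-1/4}\rceil$ times. Among feasible $v$, maximize
$$\mathbb E_{u,w\sim\hat\mu}\big[\mathbf 1[u,w\text{ share a cell}]\,|v(u)-v(w)|^2\big],$$
where $u$ and $w$ are independent. Then split all cells by one random hyperplane applied to $v$ (Goemans & Williamson, 1995). The maximization is a semidefinite program in the Gram matrix of the sampled core vertices, whose trace is bounded. It can be solved, with additive error $\zeta$ in objective and constraints, in time $\Lambda^{O(1)}$.

Let $\hat v\triangleq v/|v|$. Core vertices with $v=0$ have $\hat\mu$-measure $O(\zeta)$, and elsewhere $|v-\hat v|^2\le\big||v|^2-1\big|$. A random hyperplane separates unit vectors at distance $x$ with probability between $x^2/(2\pi)$ and $x/2$. Thus each round cuts an expected $O(\sqrt\zeta)$ fraction of the sampled edges, and all rounds together cut $O(\zeta^{1/4})=O(\eta^{1/8})$.

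Let $\rho_j$ be the probability that independent $u,w\sim\hat\mu$ share a cell after $j$ rounds but lie in different sets $S_i$. In the next round, $v^*$ has objective value at least $\frac23\rho_j-O(\eta)$. That round therefore lowers the probability of sharing a cell by at least $c\rho_j-O(\zeta)$ in expectation. These decreases sum to at most one, and $\rho_j$ is nonincreasing. Hence
$$\mathbb E\rho_J=O(1/J+\zeta)=O(\eta^{1/8}).$$

Call a final cell $Y$ *large* if $\hat\mu(Y)\ge\beta$. We have
$$\rho_J\ge\sum_Y\hat\mu(Y)\big(\hat\mu(Y)-\max_i\hat\mu(Y\cap S_i)\big).$$
So assigning each large cell to its most frequent $S_i$ misplaces $\hat\mu$-measure at most $\rho_J/\beta$.

Let $W'$ be the union of the other cells and the pieces. Dividing its measure in the proportions $\hat\mu(S_i\mid W')$ then gives volumes within $2\rho_J/\beta+o(1)$ of $(b_i)$ in $\ell_1$ distance. The algorithm finds an assignment and proportions $(q_i)$ that are at least this good, by trying all of the at most $k^{1/\beta}$ assignments of large cells. It gives each remaining cell and each piece an independent label with law $(q_i)$.

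By Lemma 2.2, with high probability the sample gives the cut value of the cells, and the measure of every union of cells, to within $o(1)$. In particular, each randomly labeled set has measure at most $2\beta$. The random labels therefore add an expected volume error of at most $\sum_i\sqrt{2\beta q_i}\le\sqrt{2\beta k}$. The pieces add $O(\eta)$ to the expected cut value by Lemma 4.1. Markov's inequality now gives both bounds. ∎
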